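# Outlying matrices in semiparametric Kronecker estimation: the optimal rate and a low-order barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the rank-based estimate of Niu and Zhao (2019) can be improved when $k$ of the $n$ observed $p\times q$ matrices are outliers. The latent correlation matrix is a sum of $r$ Kronecker products, with eigenvalues bounded away from zero and infinity. Suppose that $p\asymp q$, $r$ is fixed, $n\le(p+q)^2$ and $k\le n/20$. The minimax Frobenius error is then of order $p/\sqrt n$, as for a clean sample. We attain it in time $n^{O(1+k^2/n)}\mathrm{poly}(p)$, and in polynomial time if $r=1$. For $r\ge2$ a barrier appears at $k\asymp\sqrt n$. Every estimate that is a sum of functions of at most $D\le k^2/n$ observations loses a factor $\{k^2/(nD)\}^{1/4}$. Statistical query algorithms with polynomially many queries lose a factor $(k^2/n)^{1/4}$ up to logarithms, and a polynomial-time estimate matches this factor up to logarithms. These two lower bounds concern the stated classes of procedures, not all algorithms. We also show that one outlier can force an error of order $\min\{p,p^2/n\}$ on the estimate of Niu and Zhao, whatever its tuning parameter.

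*Key words:* matrix-variate, latent correlation matrix, Kronecker product, outliers, U-statistic, lower bound

## 1 Introduction

A $p\times q$ matrix-variate has a $pq\times pq$ correlation matrix $\mathbf R$, which is too large to estimate without structure. Following Tsiligkaridis and Hero (2013), one may assume that

$$\mathbf R=\sum_{l=1}^rA_l\otimes B_l,\qquad A_l\in\mathbb R^{q\times q},\quad B_l\in\mathbb R^{p\times p}.\tag{1.1}$$

A rearrangement of $\mathbf R$ then has rank at most $r$, which suggests thresholding singular values. Puchkin and Rakhuba (2024) give dimension-free bounds for this method when it is applied to the sample covariance of light-tailed data.

To gain robustness, Niu and Zhao (2019) applied the method to the sine transform of Kendall's $\tau$ matrix. For transelliptical data satisfying a high-level tail condition, their Proposition 2 gives a Frobenius error of order

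$$\sqrt r\left\{\sqrt{\frac{p^2+q^2+\log n}{n}}+\frac{pq\log(pq)}{n}\right\}.\tag{1.2}$$

This bound is for clean samples. Resistance to outliers is examined by simulations in which one matrix is altered. We ask how many matrices can be altered before the first term of (1.2) goes out of reach.

Earlier work does not answer this question. Mayrhofer et al. (2024) construct a high-breakdown estimate for a single Kronecker product. Chen et al. (2018) find minimax rates under contamination for several other covariance structures. Ozminkowski et al. (2026) obtain near-minimax Frobenius rates over general star-shaped constraint sets. Theirs is the closest statistical result, and it concerns Gaussian data. Computational barriers caused by outliers are known for sparse means and for covariance matrices in operator norm (Diakonikolas, Kane and Stewart, 2017; Brennan and Bresler, 2020). We know of no such result for model (1.1).

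We make two contributions. The first is an example of Kronecker rank two in which the outliers hide one Kronecker term from all U-statistics of low order, even those with arbitrary kernels. The second is a pair of rank-based estimates, called the scan and the filter, which match the example at the two ends of its range.

The table gives the worst-case error divided by the minimax rate $p/\sqrt n$, up to constants. It assumes $p\asymp q$, fixed $r\ge2$, a bounded condition number, $n\le(p+q)^2$ and $\sqrt n\le k\le n/20$.

| Procedure | Error relative to $p/\sqrt n$ |
|---|---|
| Niu and Zhao (2019), any tuning | at least $\min\{\sqrt n,\ kp/\sqrt n\}$ |
| Any statistic of order $D\le k^2/n$ | at least $\{k^2/(nD)\}^{1/4}$ |
| Filter, polynomial time | at most $(k^2\log p/n)^{1/4}$ |
| Scan, time $n^{O(k^2/n)}\mathrm{poly}(p)$ | at most $1$ |

The barrier needs two Kronecker terms. For $r=1$, a polynomial-time estimate tolerates $n/20$ outliers with no loss in rate.

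Several ideas are borrowed. Cancelling moments with outliers comes from Diakonikolas, Kane and Stewart (2017). Measuring degree by the number of observations, and its link with statistical queries, come from Brennan et al. (2021). The exponent $1/4$ parallels tensor PCA (Richard and Montanari, 2014). The filter follows Diakonikolas et al. (2017) and Steinhardt et al. (2018), with a tensor-square certificate like that of Hopkins et al. (2015). The scan is related to the limited exhaustive search of Ding et al. (2024) for sparse PCA.

**Notations.** Throughout, $p,q\ge4$ and $m=p+q$. We write $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\|\cdot\|$ for the Euclidean norm, and $\|Z\|_{L^j}=(E|Z|^j)^{1/j}$. Scalar functions act on matrices entrywise, and $\mathrm{sign}(0)=1$. The constants $c,C>0$ may change between lines. They are absolute in the lower bounds. In the upper bounds they depend only on the eigenvalue bound $\kappa$ defined below.

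## 2 Latent correlation matrix estimation with outlying matrices

### 2.1 Review of the concepts used

Let $\mathcal T:\mathbb R^{pq\times pq}\to\mathbb R^{q^2\times p^2}$ be the rearrangement of entries satisfying $\mathcal T(A\otimes B)=\mathrm{vec}(A^\top)\mathrm{vec}(B)^\top$. For $\kappa\ge2$, let $\mathcal C(r,\kappa)$ be the set of correlation matrices with $\mathrm{rank}\,\mathcal T(\mathbf R)\le r$ and eigenvalues in $[1/\kappa,\kappa]$.

**Definition 1** (Transelliptical matrix-variate). A random matrix $X$ with continuous margins has latent correlation matrix $\mathbf R$ if strictly increasing transformations of its entries make $\mathrm{vec}(X)$ elliptical with centre $0$ and scatter matrix $\mathbf R$.

**Definition 2** (Risk with $k$ outliers). An adversary sees $n$ independent copies of $X$ and replaces at most $k$ of them by arbitrary matrices. We observe the resulting $X_1,\dots,X_n$. The risk of an estimate is
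$$\mathrm{Risk}(\hat{\mathbf R})=\sup\big(E\|\hat{\mathbf R}-\mathbf R\|_F^2\big)^{1/2},$$
where the supremum is over all adversaries and all transelliptical laws with $\mathbf R\in\mathcal C(r,\kappa)$.

**Definition 3** (Order). A statistic has order at most $D$ if it equals $\sum_{|S|\le D}f_S(X_i:i\in S)$, where the kernels $f_S$ are square integrable under the standard normal law. A matrix statistic has order at most $D$ if its entries do.

The kernels may be arbitrarily hard to compute. The class contains the polynomials of degree $D$ in the data and those of degree $D/2$ in Kendall's $\tau$ matrix.

**Definition 4** (Statistical queries; Feldman et al., 2017). A statistical query algorithm with sample size $n$ adaptively chooses functions $\phi:\mathbb R^{p\times q}\to[0,1]$. For each one it receives a number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu=E\phi(X)$. It must work for every such sequence of answers.

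### 2.2 From sign matrices to the latent correlation matrix

Let $N=\lfloor n/2\rfloor$, and for $i\le N$ set
$$S_i=\mathrm{sign}(X_{2i}-X_{2i-1}),\qquad s_i=\mathrm{vec}(S_i),\qquad Y_i=\mathcal T(s_is_i^\top).$$
A superscript $0$ marks the same quantities before contamination. Call $i$ *bad* if its pair contains a replaced matrix, and *good* otherwise. At most $k$ indices are bad.

The difference of two independent copies of a spherical vector is spherical. Hence the $s_i^0$ are independent, each with the law of the sign of an $N(0,\mathbf R)$ vector. With $\psi(x)=(2/\pi)\arcsin x$, it follows that
$$M:=EY_i^0=\psi(\mathcal T(\mathbf R)).$$

The matrix $M$ need not have low rank. We therefore invert $\psi$ through the matching loss of Auer et al. (1995). Let $\Psi(x)=\int_0^x\psi$. Given an estimate $\hat M$, solve the convex problem

$$\hat H=\arg\min_{\max|H_{ab}|\le1}\Big\{\sum_{a,b}\Psi(H_{ab})-\langle\hat M,H\rangle+\lambda\|H\|_*\Big\},\qquad\hat{\mathbf R}=\mathcal T^{-1}(\hat H).\tag{2.1}$$

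### 2.3 Two robust estimates of $M$

Put $\theta=C_1m$ and $\nu^2=C_2m^2\sqrt{(\log m)/N}$, with the constants of Lemma 3. Either procedure below returns $0$ if it discards all the data.

**The scan of width $\ell\ge1$.** Start from $\mathcal I=\{1,\dots,N\}$. Look for disjoint $P,Q\subset\mathcal I$ with $|P|=|Q|=h\le\ell$ and

$$\Big\|\sum_{i\in P}Y_i-\sum_{i\in Q}Y_i\Big\|_{op}>6\theta\sqrt h.\tag{2.2}$$

If such pairs exist, choose one with the smallest $h$, delete $P\cup Q$ from $\mathcal I$, and repeat. Otherwise return the average of the $Y_i$ over $\mathcal I$.

**The filter.** Here we rearrange a second time. Let $\mathcal T_2$ be the rearrangement with $\mathcal T_2\{\mathrm{vec}(A)\mathrm{vec}(B)^\top\}=A\otimes B$ for $q^2\times p^2$ matrices $A,B$. Define
$$\mathcal P=\{\Pi\succeq0:\ \mathrm{tr}\,\Pi\le1,\ \|\mathcal T_2(\Pi)\|_*\le1\},\qquad|A|_\Pi^2=\mathrm{vec}(A)^\top\Pi\,\mathrm{vec}(A).$$
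The last constraint is the realignment criterion of Chen and Wu (2003). The set $\mathcal P$ contains $\mathrm{vec}(uv^\top)\mathrm{vec}(uv^\top)^\top$ for all unit vectors $u,v$. Therefore

$$\|A\|_{op}\le\max_{\Pi\in\mathcal P}|A|_\Pi.\tag{2.3}$$

Start from weights $w_i=1$, and let $\bar Y$ denote the weighted mean. Maximize
$$v(\Pi)=\sum_iw_i|Y_i-\bar Y|_\Pi^2\Big/\sum_iw_i$$
over $\mathcal P$, which is a semidefinite program. If the maximum is at most $4\nu^2$, return $\bar Y$. Otherwise put $z_i=|Y_i-\bar Y|_\Pi^2$ for the maximizer, multiply each $w_i$ by $1-z_i/\max_{j:w_j>0}z_j$, and repeat.

Both procedures stop within $N$ rounds. Including (2.1), the scan takes time $n^{2\ell}\mathrm{poly}(n,m)$ and the filter takes time $\mathrm{poly}(n,m)$. Solving the convex problems to inverse polynomial accuracy changes only the constants below. Neither procedure uses $r$.

### 2.4 The case of a single Kronecker product

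If $r=1$, then $\mathbf R=A\otimes B$ for correlation matrices $A$ and $B$. Run the filter on $y_i=p^{-1/2}S_i^\top S_i$, with $\nu^2$ replaced by $160\theta^2/N$ and $\mathcal P$ replaced by all $q^2\times q^2$ positive semidefinite matrices of trace at most one. Call the output $\bar y$.

Let $\hat A$ be the projection of $\sin\{\pi\bar y/(2\sqrt p)\}$ onto the Frobenius ball of radius $\sqrt{\kappa q}$. Define $\hat B$ by exchanging rows and columns, and set $\hat{\mathbf R}_{(1)}=\hat A\otimes\hat B$.

## 3 Lower bounds and properties of the estimates

### 3.1 Lower bounds

We first record the benchmark set by clean Gaussian data. Its proof is standard.

**Proposition 1.** *For all $r\ge1$ and $k\ge0$, every estimate satisfies $\mathrm{Risk}(\hat{\mathbf R})\ge c\min\{\sqrt{pq},\,m/\sqrt n\}$.*

Let $\mathbb Q$ be the law of $n$ independent matrices with independent standard normal entries.

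**Theorem 1.** *Let $r\ge2$, $k\le n/2$ and $1\le D\le k^2/n$. There are a number*
$$\rho\ge c\sqrt{\frac{pq}{n}}\left(\frac{k^2}{nD}\right)^{1/4},$$
*a random $\mathbf R\in\mathcal C(2,2)$ with $\|\mathbf R-I\|_F=\rho$, and a way of replacing exactly $k$ of $n$ independent $N(0,\mathbf R)$ observations, with the following properties. Write $\mathbb P$ for the resulting law of the data.*

*(a) Every statistic $f$ of order at most $D$ satisfies $|E_{\mathbb P}f-E_{\mathbb Q}f|\le0.1\,\{\mathrm{var}_{\mathbb Q}(f)\}^{1/2}$.*

*(b) Every estimate of order at most $D$ satisfies $\mathrm{Risk}(\hat{\mathbf R})\ge\rho/3$.*

Any estimate with risk below $\rho/10$ distinguishes $\mathbb P$ from $\mathbb Q$ with error probabilities at most $1/25$: reject when $\|\hat{\mathbf R}-I\|_F\ge\rho/2$. Part (a) says that no statistic of order $D$ separates the two laws by more than a tenth of its null standard deviation.

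The next theorem covers adaptive algorithms. The contamination fraction $\epsilon$ corresponds to $k/n$.

**Theorem 2.** *Let $n^{-1/2}\le\epsilon\le1/2$. Consider a statistical query algorithm with sample size $n$ that makes at most $J\ge1$ queries. There are $\mathbf R\in\mathcal C(2,2)$, a Gaussian law $G$ and valid answers for $(1-\epsilon)N(0,\mathbf R)+\epsilon G$ such that, with probability greater than $1/3$,*
$$\|\hat{\mathbf R}-\mathbf R\|_F\ge c\sqrt{\frac{pq}{n}}\,\frac{(\epsilon^2n)^{1/4}}{\sqrt{\log(4J)}}.$$

All margins in these examples are standard normal. The bounds therefore hold even when the margins are known. They also apply to the latent covariance matrix of Niu and Zhao (2019), which here equals $\mathbf R$.

### 3.2 Properties of the scan and the filter

We use the following assumption.

**(A)** $2\le n\le(p+q)^2$ and $k\le n/20$.

**Theorem 3.** *Assume (A), and take $\lambda=C\omega m/\sqrt n$ in (2.1), with $C$ sufficiently large and*
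$$\omega=1+\left(\frac{k^2}{n\ell}\right)^{1/2}\ \text{for the scan},\qquad\omega=1+\left(\frac{k^2\log m}{n}\right)^{1/4}\ \text{for the filter}.$$
*Then*
$$\mathrm{Risk}(\hat{\mathbf R})\le C'\omega\sqrt{\frac{r(p^2+q^2)}{n}},$$
*where $C'$ depends only on $\kappa$ and $C$.*

Suppose that $p\asymp q$ and $r$ is fixed. A scan of width $\ell=\max\{1,\lceil k^2/n\rceil\}$ attains the bound of Proposition 1. So under (A) the minimax risk is of order $p/\sqrt n$. Compared with (1.2), the second term has disappeared and the tail condition has been replaced by the eigenvalue bound.

For $r\ge2$, Theorem 1 shows that this rate is unattainable at order $D=o(k^2/n)$. The threshold $k^2/n$ is thus the same for the width that suffices and the order that is necessary. At the other end, the filter matches Theorem 1 for polylogarithmic $D$, and Theorem 2 for polynomial $J$, up to logarithmic factors.

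### 3.3 The result for $r=1$

**Theorem 4.** *Assume (A) and $r=1$. The polynomial-time estimate of Section 2.4 satisfies $\mathrm{Risk}(\hat{\mathbf R}_{(1)})\le Cm/\sqrt n$.*

The restriction $r\ge2$ in the lower bounds is therefore essential. With one Kronecker term, known averages over rows and columns carry enough information. With two, the informative direction is itself unknown.

## 4 Two examples of contamination

### 4.1 Large outliers

The estimate $\hat{\mathbf R}_{LR}^\tau$ of Niu and Zhao (2019) starts from Kendall's matrix $\hat{\mathbf T}$ and forms $\hat{\mathbf R}^\tau=\sin(\pi\hat{\mathbf T}/2)$. It then soft-thresholds the singular values of $\mathcal T(\hat{\mathbf R}^\tau)$ at $\lambda/2$ and applies $\mathcal T^{-1}$.

**Example 1.** Draw the sample from $\mathbb Q$, and let $x_{\max}$ be its largest entry. For $i\le k$, replace the $i$th matrix by the matrix whose entries all equal $x_{\max}+i$.

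**Proposition 2.** *In Example 1, let $n\ge8$ and $1\le k\le n/2$. With probability at least $1-Cn/(kpq)^2$,*
$$\inf_{\lambda\ge0}\|\hat{\mathbf R}_{LR}^\tau-I\|_F\ge c\min\{\sqrt{pq},\ kpq/n\}.$$

Thus, for $n\ge\sqrt{pq}$, one outlier already produces the second term of (1.2), apart from its logarithm. For $n\le\sqrt{pq}$ it makes the error comparable to $\|I\|_F$. Ranks bound the influence of an outlier on each entry, but the combined influence is itself a Kronecker product and survives thresholding.

### 4.2 Concealed outliers

Let $W_1+\sqrt{-1}\,W_2$ be a Haar unitary matrix of size $\lfloor p/4\rfloor$, and set
$$O=\begin{pmatrix}W_1&-W_2\\W_2&W_1\end{pmatrix},\qquad U=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}.$$
Pad $U$ with zeros to size $p\times p$. Construct an independent $q\times q$ matrix $V$ in the same way, and put $K=V\otimes U$. Then $K$ is symmetric with zero diagonal and $\|K\|_{op}=1$. Its Frobenius norm is deterministic and at least $\sqrt{pq}/2$.

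**Example 2.** Let $\mathbf R=I+tK$, with $t>0$ small. Divide the sample into $k$ groups whose sizes differ by at most one. In each group choose one observation uniformly at random. If the group has size $h$, replace that observation by an independent draw from $N(0,I-(h-1)tK)$.

This is the example behind Theorem 1. Each group has average covariance $I$, and each outlier has the correct margins. Moreover,
$$\mathbf R=\tfrac12(I+V)\otimes(I+tU)+\tfrac12(I-V)\otimes(I-tU),$$
so the example has positive semidefinite factors, as in the simulations of Niu and Zhao (2019).

## 5 Discussion

Under the conditions of the abstract, a constant fraction of outlying matrices does not change the minimax rate. For $r\ge2$, however, more than $\sqrt n$ outliers do change what low-order statistics and statistical queries can achieve.

It is often conjectured that separation requiring order $D$ also requires time exponential in $D$, up to logarithms (see Kunisky et al., 2022). We do not prove or use this conjecture, and its most general form has counterexamples (Buhai et al., 2025). Our bounds also leave a gap for $1\ll D\ll k^2/n$. We do not determine the sharp dependence of the barrier on growing $r$ or on an unbounded ratio $p/q$.

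## 6 Appendix

### 6.1 Proofs of Theorems 1 and 2

Let $K'=V'\otimes U'$ be an independent copy of $K$. Let $E_0$ denote expectation under the standard normal law.

**Lemma 1.** *Let $\alpha\in\mathbb R^h$ be a random vector, independent of $K$, with $E\alpha=0$ and $\|\alpha\|^2\le\beta$. For an independent copy $\alpha'$, put $\varrho=\sum_i|\alpha_i\alpha_i'|$. Given $K$ and $\alpha$, draw $h$ independent observations from $N(0,I+\alpha_iK)$, $i\le h$. Let $L_K$ be their density with respect to the standard normal law, averaged over $\alpha$. Put $\chi=E_0(L_KL_{K'})-1$. If $j\ge1$ and $j\beta\le c$, then*
$$\|\chi\|_{L^j}\le Cj^2E\varrho^2.$$

*Proof.* **Step 1.** *Traces.* The variable $\mathrm{tr}(UU')^l$ has the law of $4\,\mathrm{Re}\,\mathrm{tr}\,W^l$, with $W$ Haar unitary of size $d=\lfloor p/4\rfloor$. Its mean is zero by invariance under scalar phases. As a function of $W$, it is $4l\sqrt d$-Lipschitz in Frobenius norm.

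A $1$-Lipschitz function of $W$ exceeds its mean by $x$ with probability at most $e^{-dx^2/12}$ (Meckes and Meckes, 2013). Hence $\|\mathrm{tr}(UU')^l\|_{L^j}\le Cl\sqrt j$, and the same holds for $V$. Since $\mathrm{tr}(KK')^l$ is the product of the two traces, the variable
$$\Gamma=\sum_{l\ge1}2^{-l}|\mathrm{tr}(KK')^l|$$
satisfies $\|\Gamma\|_{L^j}\le Cj$ for all $j\ge1$. In particular $Ee^{c'\Gamma}\le2$ for some $c'>0$.

**Step 2.** *Cancellation.* Gaussian integration gives
$$1+\chi=E_{\alpha,\alpha'}\prod_i\det(I-\alpha_i\alpha_i'KK')^{-1/2}=E_{\alpha,\alpha'}e^Z,\qquad Z=\sum_{l\ge1}\frac{\mathrm{tr}(KK')^l}{2l}\sum_i(\alpha_i\alpha_i')^l.$$
We have $\varrho\le\beta\le1/2$, so $|Z|\le\varrho\Gamma$. The term $l=1$ has mean zero over $\alpha,\alpha'$. The other terms sum to at most $\varrho^2\Gamma$ in absolute value. Using $|e^Z-1-Z|\le Z^2e^{|Z|}$, we get
$$|\chi|\le(\Gamma+\Gamma^2e^{\beta\Gamma})\,E\varrho^2.$$
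Finally, $\|\Gamma^2e^{\beta\Gamma}\|_{L^j}\le\|\Gamma\|_{L^{4j}}^2(Ee^{2j\beta\Gamma})^{1/(2j)}\le Cj^2$ when $2j\beta\le c'$. ∎

**Proof of Theorem 1.** In Example 2 take $t=c_0\sqrt k\,n^{-3/4}D^{-1/4}$, with $c_0$ small, and put $\rho=t\|K\|_F$. Then $\mathbf R\in\mathcal C(2,2)$, and $\rho$ has the stated size.

**Step 1.** *One group.* A group has size $2\le h\le2n/k$. It is described by the vector $\alpha$ that equals $t$ in all positions but a uniformly chosen one, where it equals $-(h-1)t$. Thus $E\alpha=0$. We may take $\beta=4(n/k)^2t^2$, for which
$$D\beta=4c_0^2\sqrt{nD}/k\le4c_0^2.$$
In particular the outlier covariances are positive definite.

The special positions of $\alpha$ and $\alpha'$ agree with probability $1/h$, and then $\varrho\le h^2t^2$. Otherwise $\varrho\le3ht^2$. Hence
$$E\varrho^2\le(h^3+9h^2)t^4\le6h^3t^4\le48c_0^4/(kD).$$
Write $L_{K,g}$ and $\chi_g$ for the quantities of Lemma 1 in group $g$. The lemma gives $\|\chi_g\|_{L^j}\le Cc_0^4j^2/(kD)$ for $1\le j\le D$.

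**Step 2.** *Projection.* Given $K$, the density of the sample with respect to $\mathbb Q$ is $\prod_gL_{K,g}$. Expand this product in the centred factors $L_{K,g}-1$, and keep
$$\Lambda_K=\sum_{|S|\le D}\ \prod_{g\in S}(L_{K,g}-1),$$
where $S$ ranges over sets of groups. A function of at most $D$ observations involves at most $D$ groups, so it is orthogonal to every omitted term. Thus $E(f\mid K)=E_{\mathbb Q}(f\Lambda_K)$ for every $f$ of order at most $D$.

Terms with different $S$ are orthogonal, so $E_{\mathbb Q}(\Lambda_K\Lambda_{K'})=\sum_{|S|\le D}\prod_{g\in S}\chi_g$. Hölder's inequality and $\binom kj\le(ek/j)^j$ now give, for small $c_0$,

$$E\big|E_{\mathbb Q}(\Lambda_K\Lambda_{K'})-1\big|\le\sum_{j=1}^D\binom kj\Big(\frac{Cc_0^4j^2}{kD}\Big)^j\le\sum_{j\ge1}(eCc_0^4)^j\le0.01.\tag{6.1}$$

**Step 3.** *Conclusion.* By (6.1), the average $E_K\Lambda_K$ has variance at most $0.01$ under $\mathbb Q$. Part (a) follows from the Cauchy–Schwarz inequality.

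For (b), let $\delta=\mathrm{Risk}(\hat{\mathbf R})$ and $\Delta=tK$, $\Delta'=tK'$. Under the joint law of $K$ and the data, $E\langle\hat{\mathbf R}-I,\Delta\rangle\ge\rho^2-\rho\delta$. On the other hand, $E_{\mathbb Q}\|\hat{\mathbf R}-I\|_F^2\le\delta^2$, so
$$E\langle\hat{\mathbf R}-I,\Delta\rangle=E_{\mathbb Q}\langle\hat{\mathbf R}-I,E_K(\Delta\Lambda_K)\rangle\le\delta\Big[E\big\{\langle\Delta,\Delta'\rangle E_{\mathbb Q}(\Lambda_K\Lambda_{K'})\big\}\Big]^{1/2}\le\sqrt{1.01}\,\delta\rho.$$
Hence $\delta\ge\rho/3$. ∎

**Proof of Theorem 2.** Let $D$ be the least even integer with $D\ge\log(4J)$. Put $t=c_0\sqrt\epsilon\,n^{-1/4}D^{-1/2}$ and $\rho=t\|K\|_F$.

Use Lemma 1 with $h=1$. Let $\alpha=t$ with probability $1-\epsilon$, and $\alpha=-(1-\epsilon)t/\epsilon$ otherwise. Then $L_K$ describes a contamination of $N(0,I+tK)$ of the required form. We have $\alpha^2\le t^2/\epsilon^2\le c_0^2/D$ and $E\varrho^2=(E\alpha^2)^2\le t^4/\epsilon^2$. Therefore $\|\chi\|_{L^D}\le Cc_0^4/n$.

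Fix a query $\phi$. Put $\mu_0=E_0\phi$, $\sigma^2=\mu_0(1-\mu_0)$ and $x_K=E_0\{\phi(L_K-1)\}$. Note that $\mathrm{var}_0(\phi)\le\sigma^2$. The Cauchy–Schwarz inequality on $D$ copies of the sample space gives
$$Ex_K^D=\big\langle(\phi-\mu_0)^{\otimes D},\,E_K(L_K-1)^{\otimes D}\big\rangle\le\sigma^D(E\chi^D)^{1/2}.$$
For small $c_0$, it follows that $|x_K|\le\sigma/\sqrt{2n}$ with probability at least $1-e^{-D}$.

On this event $\mu_0$ is a valid answer. Indeed, if it were not, the true mean $\mu=\mu_0+x_K$ would satisfy $\sigma^2\le\mu(1-\mu)+|x_K|<2nx_K^2$.

Fix the internal randomness of the algorithm and answer every query by $\mu_0$. With probability at least $3/4$ over $K$, all these answers are valid for $L_K$. If the output is within $\rho/2$ of $I$ with probability less than $2/3$, take $\mathbf R=I$ and $G=N(0,I)$. Otherwise, for some $K$, answering $\mu_0$ whenever this is valid leaves the output at distance at least $\rho/2$ from $I+tK$ with probability at least $1/2$. ∎

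### 6.2 Moment bounds for sign matrices

The splitting in the next proof is that of Barber and Kolar (2018).

**Lemma 2.** *Let $s$ be the sign of an $N(0,\Omega)$ vector, where $\Omega$ is a correlation matrix with eigenvalues in $[1/\kappa,\kappa]$. Let $g,g'$ be independent standard normal vectors. For every seminorm $\mathcal N$ that is invariant under transposition, and every $j\ge1$,*
$$\|\mathcal N(ss^\top-Ess^\top)\|_{L^j}\le C\|\mathcal N(gg'^\top)\|_{L^j}.$$

*Proof.* Write $x\prec y$ if $E\phi(x)\le E\phi(y)$ for all convex $\phi$. Let $\mathrm{off}(A)$ be $A$ with its diagonal set to zero. We use four standard facts.

1. If $\eta$ has independent centred coordinates in $[-2,2]$, then $\eta\prec\sqrt{2\pi}\,g$.
2. For such $\eta$ and an independent copy $\eta'$, $\mathrm{off}(\eta\eta^\top)\prec4\,\mathrm{off}(\eta\eta'^\top)$. This is decoupling (Vershynin, 2018, Section 6.1).
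3. A centred normal vector with covariance at most $a^2I$ is $\prec ag$.
4. If $Z,Z'$ are independent copies of a centred normal vector and $F$ is smooth and Lipschitz, then $F(Z)-EF(Z)\prec(\pi/2)F'(Z)Z'$. This is the Maurey–Pisier inequality (Pisier, 1986).

Write $s=\mathrm{sign}(Z+\kappa^{-1/2}g_0)$, where $Z\sim N(0,\Omega-I/\kappa)$ and $g_0$ is independent standard normal. Put $\mu=E(s\mid Z)=2\Phi(\sqrt\kappa Z)-1$ and $\eta=s-\mu$. Given $Z$, facts 1 and 2 apply to $\eta$.

Let $\dot\mu$ be the derivative of $\mu$ at $Z$ in the direction $Z'$. Given $Z$, it is normal with covariance at most $\kappa^2I$. Since $E\mu=0$, facts 3 and 4 give
$$\mu\prec(\pi\kappa/2)g,\qquad\mu\mu^\top-E\mu\mu^\top\prec(\pi/2)(\dot\mu\mu^\top+\mu\dot\mu^\top).$$
Also,
$$ss^\top-Ess^\top=\mathrm{off}\big\{\eta\eta^\top+\eta\mu^\top+\mu\eta^\top+(\mu\mu^\top-E\mu\mu^\top)\big\}.$$

By the triangle inequality, it suffices to bound $\mathcal N(\mathrm{off}(xy^\top))$ for $(x,y)=(\eta,\eta')$, $(\eta,\mu)$ and $(\dot\mu,\mu)$. Its $j$th power is convex in each argument. In each case, first replace $x$ by $Cg$, conditionally on $Z$ and $y$. Then replace $y$ by $Cg'$.

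Finally, $\mathrm{off}(A)=A-E(\Sigma A\Sigma)$ for a diagonal matrix $\Sigma$ of independent random signs. The law of $gg'^\top$ is invariant under this conjugation. So removing $\mathrm{off}$ costs at most a factor of two. ∎

Put $\xi_i=Y_i^0-M$.

**Lemma 3.** *Suppose $N\le m^2$. For suitable $C_1,C_2$, with probability at least $1-e^{-m}-m^{-4}$,*

$$\Big\|\sum_iw_i\xi_i\Big\|_{op}\le\theta\|w\|\quad\text{for all }w\in\{-1,0,1\}^N,\tag{6.2}$$

$$\sum_i|\xi_i|_\Pi^2\le N\nu^2\quad\text{for all }\Pi\in\mathcal P.\tag{6.3}$$

*Proof.* **Step 1.** *A Gaussian bound.* Let $G_i,G_i'$, $i\le h$, be independent $p\times q$ standard normal matrices. Put $\Xi=\sum_iG_i\otimes G_i'$.

We bound its expected norm by the trace comparison of Haagerup and Thorbjørnsen (1999) and Pisier (2014). Condition on the $G_i'$ and expand $E\,\mathrm{tr}(\Xi\Xi^\top)^m$. Each factor $E\,\mathrm{tr}(G_{i_1}G_{i_2}^\top\cdots)$ is nonnegative. The accompanying trace of the $G_i'$ is at most $p$ times the product of their norms. With $a^2=\sum_i\|G_i'\|_{op}^2$, the sum $\sum_i\|G_i'\|_{op}G_i$ has the law of $aG_1$. Therefore
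$$E_G\,\mathrm{tr}(\Xi\Xi^\top)^m\le p\,a^{2m}E\,\mathrm{tr}(G_1G_1^\top)^m\le p^2(Ca^2m)^m.$$
It follows that $E\|\Xi\|_{op}\le Cm\sqrt h$.

For higher moments, write
$$\|\Xi\|_{op}=\sup_{\|A\|_F=\|B\|_F=1}\sum_i\langle G_i,AG_i'B\rangle.$$
By the singular value decompositions of $A$ and $B$, its Lipschitz constant in $G$ is at most
$$b(G')=\sup_{\|u\|=\|v\|=1}\Big\{\sum_i(u^\top G_i'v)^2\Big\}^{1/2}.$$
This is the injective norm of an $h\times p\times q$ Gaussian array. A net on the three spheres gives $\|b\|_{L^j}\le C\sqrt{h+m+j}$. In the same way, $E_G\|\Xi\|_{op}$ is Lipschitz in $G'$ with constant $Eb$. Two applications of Gaussian concentration give

$$\big\|\,\|\Xi\|_{op}\big\|_{L^j}\le C\big\{m\sqrt h+\sqrt{j(h+m+j)}\big\}.\tag{6.4}$$

**Step 2.** *Proof of (6.2).* Fix $w$ with $h$ nonzero entries. Apply Lemma 2 to the stacked vector $(s_1^0,\dots,s_N^0)$, with $\mathcal N(A)=\|\mathcal T(\sum_iw_iA_{ii})\|_{op}$, where the $A_{ii}$ are the diagonal blocks. Transposing $A$ only permutes the rows and columns of the rearranged matrix, so $\mathcal N$ is admissible. Hence (6.4) also holds for $\sum_iw_i\xi_i$.

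Take $j=h\log(2eN/h)+h+m$. Since $h\log(2eN/h)\le C\sqrt{hN}$ and $N\le m^2$, we have $j\le Cm\sqrt h$. So the right side of (6.4) is at most $Cm\sqrt h$. By Markov's inequality, (6.2) fails for this $w$ with probability at most $e^{-j}$. There are at most $(2eN/h)^h$ such vectors. The total failure probability is at most $\sum_{h\ge1}e^{-h-m}\le e^{-m}$.

**Step 3.** *Proof of (6.3).* Apply Lemma 2 with $j=2$ and $\mathcal N(A)=|\langle B,A\rangle|$, for symmetric $B$. It shows that the covariance matrix of $\mathrm{vec}(\xi_1)$ has operator norm at most $C$. The two constraints defining $\mathcal P$ then give

$$\sum_i|\xi_i|_\Pi^2\le CN+\Big\|\sum_i\{\xi_i\otimes\xi_i-E(\xi_i\otimes\xi_i)\}\Big\|_{op}.\tag{6.5}$$

For fixed $d_1\times d_2$ matrices $A_i$ and independent random signs $\varepsilon_i$, Tropp (2012) gives
$$P\Big(\big\|\textstyle\sum_i\varepsilon_iA_i\big\|_{op}>x\Big)\le(d_1+d_2)\exp\Big\{-x^2\big/\big(2\sum_i\|A_i\|_{op}^2\big)\Big\}.$$
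Take $j=\lceil4\log m\rceil$. By symmetrization and this inequality, the last term of (6.5) has $L^j$ norm at most
$$C\sqrt{jN}\,\big\|\,\|\xi_1\|_{op}\big\|_{L^{2j}}^2\le Cm^2\sqrt{N\log m},$$
where we used Step 2 with $h=1$. Since $N\le m^2$, this also dominates the term $CN$. Markov's inequality completes the proof. ∎

### 6.3 Proof of Theorem 3

Work on the event of Lemma 3. Assumption (A) gives $N\ge10k$ and $N\ge n/3$.

**Step 1.** *The scan.* Consider a deleted pair $(P,Q)$ of size $h$, and match $P$ with $Q$ arbitrarily. Suppose that $h_1$ of the matched couples contain a bad index. If $h_1<h$, then minimality of $h$ controls those couples and (6.2) controls the others. Thus
$$6\theta\sqrt h<6\theta\sqrt{h_1}+\theta\sqrt{2h}.$$
In either case $h_1\ge h/2$. So at least a quarter of all deleted indices are bad, and the final set satisfies $|\mathcal I|\ge N-4k\ge0.6N$.

Let $\mathcal B$ be the set of bad indices in $\mathcal I$. Choose a set $\mathcal B'\subset\mathcal I$ of equally many good indices. Then
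$$\sum_{\mathcal I}(Y_i-M)=\sum_{\mathcal I\setminus\mathcal B}\xi_i+\sum_{\mathcal B'}\xi_i+\Big(\sum_{\mathcal B}Y_i-\sum_{\mathcal B'}Y_i\Big).$$
By (6.2), each of the first two sums has norm at most $\theta\sqrt N$. Split the last difference into pieces of size $\ell$ and one remainder. No piece satisfies (2.2), so the difference has norm at most $6\theta(k/\sqrt\ell+\sqrt k)$. Hence
$$\|\hat M-M\|_{op}\le Cm\{n^{-1/2}+k/(n\sqrt\ell)\}=C\omega m/\sqrt n.$$

**Step 2.** *The filter.* We argue in a form that also serves for Theorem 4. Let $\mathcal G$ be a set that omits $b\le N/9$ indices and satisfies $\sum_{\mathcal G}|Y_i-M|_\Pi^2\le N\nu^2$ for all $\Pi\in\mathcal P$.

We claim that the weight removed from $\mathcal G$ never exceeds the weight removed from its complement. Suppose this holds before a given round. Then $\sum_{\mathcal G}w_i\ge N-2b\ge7N/9$. The share $\delta$ of the weight outside $\mathcal G$ satisfies $\delta/(1-\delta)\le b/(N-2b)$, so $\delta\le1/8$.

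Let $\bar Y_{\mathcal G}$ be the weighted mean over $\mathcal G$. The total variance is at least the variance between $\mathcal G$ and its complement, which gives

$$|\bar Y-\bar Y_{\mathcal G}|_\Pi^2\le\frac{\delta}{1-\delta}\,v(\Pi).\tag{6.6}$$

If $v(\Pi)>4\nu^2$, it follows that
$$\frac{\sum_{\mathcal G}w_iz_i}{\sum_iw_i}\le\frac97\nu^2+\delta\,v(\Pi)<\frac{v(\Pi)}2.$$
The weight removed at index $i$ is proportional to $w_iz_i$. So the claim persists.

When the filter stops, (6.6) gives $|\bar Y-\bar Y_{\mathcal G}|_\Pi\le C\nu\sqrt{b/N}$ for all $\Pi\in\mathcal P$. Take $\mathcal G$ to be the set of good indices, which is allowed by (6.3). By convexity, (6.2) gives $\|\sum_{\mathcal G}w_i\xi_i\|_{op}\le\theta\sqrt N$. Together with (2.3), this yields
$$\|\hat M-M\|_{op}\le C\big(m/\sqrt n+\nu\sqrt{k/n}\big)\le C\omega m/\sqrt n.$$

**Step 3.** *Inverting the link.* In both cases $\lambda\ge\|\hat M-M\|_{op}$. Put $H_*=\mathcal T(\mathbf R)$ and $\Delta=\hat H-H_*$. Since $\Psi''\ge2/\pi$ and $\psi(H_*)=M$, optimality in (2.1) gives
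$$\pi^{-1}\|\Delta\|_F^2\le\lambda\big(\|\Delta\|_*+\|H_*\|_*-\|\hat H\|_*\big).$$

Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ is $\Delta$ projected on the left and right onto the orthogonal complements of the column and row spaces of $H_*$. Then $\Delta_1$ has rank at most $2r$, $\|\Delta_1\|_F\le\|\Delta\|_F$, and
$$\|\hat H\|_*\ge\|H_*\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*.$$
Consequently $\pi^{-1}\|\Delta\|_F^2\le2\lambda\|\Delta_1\|_*$, and so $\|\Delta\|_F\le2\pi\sqrt{2r}\,\lambda$.

Off the event of Lemma 3 the error is at most $2pq$. This adds at most $4p^2q^2(e^{-m}+m^{-4})\le C\le Cm^2/n$ to the squared risk. ∎

### 6.4 Proof of Theorem 4

We have $\mathrm{vec}(y_i)=Y_i\,\mathrm{vec}(I_p)/\sqrt p$ and $Ey_i^0=\sqrt p\,\psi(A)$. Put $\zeta_i=y_i^0-Ey_i^0$. On the event (6.2), $\|\sum_iw_i\zeta_i\|_F\le\theta\sqrt N$ for all $w\in[-1,1]^N$.

The little Grothendieck theorem (Pisier, 2012) then provides a probability vector $\gamma$ such that
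$$\Big\|\sum_iw_i\zeta_i\Big\|_F^2\le\frac\pi2\theta^2N\sum_i\gamma_iw_i^2\qquad\text{for all }w\in\mathbb R^N.$$
Let $\mathcal G$ consist of the good indices with $\gamma_i\le100/N$. It omits at most $N/10+N/100\le N/9$ indices. For every $u$ with $\|u\|_F=1$, it satisfies $\sum_{\mathcal G}\langle\zeta_i,u\rangle^2\le50\pi\theta^2\le160\theta^2$.

Step 2 of Section 6.3 now applies with the choices of Section 2.4. It gives $\|\bar y-\sqrt p\,\psi(A)\|_F\le Cm/\sqrt n$. The sine function is Lipschitz and $\|A\|_F\le\sqrt{\kappa q}$, so $\sqrt p\,\|\hat A-A\|_F\le Cm/\sqrt n$. The same argument applies to $B$. Finally,
$$\|\hat A\otimes\hat B-A\otimes B\|_F\le\sqrt{\kappa p}\,\|\hat A-A\|_F+\sqrt{\kappa q}\,\|\hat B-B\|_F\le Cm/\sqrt n.$$
The exceptional event is handled as before. ∎

### 6.5 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By symmetry assume $p\ge q$. Take clean normal data with
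$$\mathbf R=I_q\otimes\begin{pmatrix}I&tF\\tF^\top&I\end{pmatrix},\qquad t=c_0\min\{p^{-1/2},(nq)^{-1/2}\},$$
where $F$ is a $\lfloor p/2\rfloor\times\lceil p/2\rceil$ sign matrix. At least half of all sign matrices satisfy $\|F\|_{op}\le C\sqrt p$, and for these $\mathbf R\in\mathcal C(1,2)$.

For large $p$, a greedy packing selects $e^{cp^2}$ of them at mutual Frobenius distance at least $cp$. The Kullback–Leibler divergences between the resulting samples are at most $Cnqt^2p^2\le Cc_0^2p^2$. Fano's inequality gives a risk of at least $ctp\sqrt q$, as claimed. For bounded $p$, use the two points $\pm F$. ∎

**Proof of Proposition 2.** Put $d=pq$, $H=\mathcal T(\hat{\mathbf R}^\tau)$ and $H_*=\mathcal T(I)=\sqrt d\,uv^\top$, where $u,v$ are unit vectors. Let $H_\lambda$ be the thresholded matrix, and put $\delta=\|H_\lambda-H_*\|_F$.

**Step 1.** *No tuning removes the noise.* Suppose $\delta\le\sqrt d/12$. Let $\hat u,\hat v$ be the leading singular vectors of $H_\lambda$. The best rank-one approximation of $H_\lambda$ lies within $2\delta$ of $H_*$. Hence
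$$\|\hat u\hat v^\top-uv^\top\|_*\le4\sqrt2\,\delta/\sqrt d\le1/2.$$
We also have $\|H-H_\lambda\|_{op}\le\lambda/2$ and $\hat u^\top(H-H_\lambda)\hat v=\lambda/2$. Therefore $u^\top(H-H_\lambda)v\ge\lambda/4$.

Since $\hat{\mathbf R}^\tau$ has unit diagonal, $u^\top Hv=u^\top H_*v$. This shows that $\lambda/4\le\delta$, and so $\|H-H_*\|_{op}\le3\delta$. For every $\lambda$, then,
$$\delta\ge\min\{\sqrt d/12,\ \|H-H_*\|_{op}/3\}.$$

**Step 2.** *The noise is large.* Testing against constant vectors gives
$$\|H-H_*\|_{op}\ge Z:=d^{-1}\sum_{a\ne b}\hat{\mathbf R}^\tau_{ab}.$$
Let $\gamma\ge k/n$ be the fraction of pairs of observations that contain an outlier. Then $\hat{\mathbf T}_{ab}=\gamma+(1-\gamma)T_{ab}$, where $T_{ab}$ is Kendall's coefficient of the $n'=n-k\ge4$ clean observations.

For $a<b$, the $T_{ab}$ are symmetric and pairwise independent. Their variance is $2(2n'+5)/\{9n'(n'-1)\}\le\min\{1/4,C/n\}$. Using $\cos(\pi x/2)\ge1-|x|$ on $[-1,1]$, we obtain
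$$E\hat{\mathbf R}^\tau_{ab}=\sin(\pi\gamma/2)\,E\cos\{\pi(1-\gamma)T_{ab}/2\}\ge\gamma/2.$$
Thus $EZ\ge(d-1)k/(2n)$ and $\mathrm{var}(Z)\le C/n$. Chebyshev's inequality and Step 1 complete the proof. ∎
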